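# A Short Proof of the Limit Theorem for the Cross-Validated Bandwidth When the Regression Function Has Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider equally spaced regression with independent and identically distributed errors having all moments. The regression function is the sum of a function with bounded second derivative and a nonconstant step function. Theorem 1 of Wu and Chu (1993) gives the strong consistency of the cross-validated bandwidth, a normal limit for its relative error, and a chi-squared limit for the excess mean average square error. We give a short, self-contained proof of all three assertions. It treats the centered cross-validation score as a single quadratic polynomial in the errors, and never differentiates the score. The kernel need only be a continuous symmetric density supported on $[-1,1]$ with a Lipschitz derivative on $(-1,1)$. One sign in the published limiting variance is wrong, and the theorem is proved with that sign corrected.

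**Key words and phrases:** Asymptotic normality, bandwidth selection, cross-validation, discontinuous regression function, kernel regression estimator, quadratic form.

## 1. Introduction

A kernel regression estimator depends on a bandwidth, which is commonly chosen by cross-validation. The target is the bandwidth that minimizes the mean average square error (MASE). For smooth regression functions, Rice (1984) and Härdle, Hall, and Marron (1988) studied how close the two bandwidths are. The target has order $n^{-1/5}$, and the relative error is asymptotically normal of order $n^{-1/10}$. See Chiu (1990) and Girard (1998) for further distribution theory.

Jumps in the regression function change these orders to $n^{-1/2}$ and $n^{-1/4}$. This is Theorem 1 of Wu and Chu (1993), the subject of the present paper. Van Es (1992) obtained the analogue for density estimation. Wu and Chu also have a second theorem, which recovers the smooth-case rates for a different estimator built on estimated jump locations. We do not treat that estimator.

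The only earlier proof of their Theorem 1 that we know is their own sketch. It splits the cross-validation score into its target and three random terms, and bounds these by adapting Härdle and Marron (1985). It then follows Härdle, Hall, and Marron (1988), whose method expands the derivative of the score and needs a further set of uniform estimates for differentiated terms. In the present model that method also needs repair, because the boundary correction makes the score discontinuous in the bandwidth.

Our proof keeps the centered score in one piece. One union bound, applied to its coefficients and to their increments, gives both consistency and a local parabolic approximation. The vertex of the parabola is, up to a negligible term, a sum of independent variables. The only substantial results quoted are a moment inequality of Whittle (1960) and Lyapunov's central limit theorem. The argument covers the boundary correction and the whole search interval, under slightly weaker assumptions than those of Wu and Chu. It also exposes a sign error in their variance formula (Remark 3.1).

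The individual devices are known. Whittle's inequality is combined with a union bound in Li (1987) and in Härdle, Hall, and Marron (1988). Locating a minimizer through a quadratic approximation of a nonsmooth criterion follows Pollard (1985); see Maillard (2021) for local approximation of cross-validation in density estimation. The blocking argument goes back to Bernstein (1927). Our contribution is the combination, together with the corrected constant.

Section 2 defines the model and the estimator, Section 3 states the theorem, and Section 4 proves it.

## 2. Regression Settings

We observe $Y_i=m(x_i)+\epsilon_i$ at $x_i=i/n$, for $i=0,\ldots,n$, where

$$m=r+\psi,\qquad \psi(x)=\sum_{k=1}^q d_k\mathbf 1(x\ge t_k).$$

Here $q\ge1$, the $t_k$ are distinct points of $(0,1)$, and the $d_k$ are nonzero. For a function $f$, write $f_h(x)=h^{-1}f(x/h)$.

Given a bandwidth $h$, the data are extended beyond $[0,1]$ by the projection method used by Wu and Chu (1993). Let $\gamma=1.572$, $g=\gamma h$, and $L(x)=(-6-12x)\mathbf 1(-1\le x\le0)$. Put $Y_i^P=Y_i$ for $0\le i\le n$ and, for $1\le i\le n$,

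$$Y^P_{-i}=Y_i-\frac{2\lambda x_i}{n}\sum_{l=0}^nL_g(-x_l)Y_l,\qquad
Y^P_{n+i}=Y_{n-i}-\frac{2\lambda x_i}{n}\sum_{l=0}^nL_g(-x_l)Y_{n-l}.$$

Their formula (2.3) has $\lambda=1$, while $\lambda=1/g$ is the scaling that makes the correction a slope estimate. We allow either choice.

The Nadaraya–Watson estimator with kernel $K$ is

$$\hat m(x_j)=\sum_{i=-n}^{2n}K_h(x_j-x_i)Y_i^P\Big/\sum_{i=-n}^{2n}K_h(x_j-x_i).$$

Its leave-one-out version $\hat m_j(x_j)$ omits $i=j$ from both sums. The MASE and the cross-validation score are

$$d_M(h)=\frac1n\sum_{j=0}^nE\{\hat m(x_j)-m(x_j)\}^2,\qquad
\mathrm{CV}(h)=\frac1n\sum_{j=0}^n\{\hat m_j(x_j)-Y_j\}^2.$$

Let $h_M$ and $\hat h_{\mathrm{CV}}$ minimize them over the interval $H_n$ in (A.4) below. Since $L$ jumps at $-1$, the infima need not be attained. We therefore allow any measurable choices that attain them to within a deterministic $o(n^{-1})$.

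## 3. Results

We assume the following.

**(A.1)** The function $r$ is continuous on $[0,1]$ and has a bounded second derivative on $(0,1)$.

**(A.2)** The kernel $K$ is a symmetric probability density, continuous on the real line and zero outside $(-1,1)$. Its derivative is Lipschitz on $(-1,1)$.

**(A.3)** For each $n$, the errors are independent with a common law that does not depend on $n$. This law has mean zero, variance $\sigma^2>0$, and finite moments of all orders.

**(A.4)** $H_n=[\alpha n^{-1+\rho},\beta n^{-\rho}]$, where $\alpha,\beta>0$ and $0<\rho<1/2$.

These conditions follow from the hypotheses of Theorem 1 of Wu and Chu (1993). Condition (A.2) also admits the Epanechnikov kernel used in their simulations.

Let $C_f(x)=\int_{-\infty}^xf$ for $x<0$ and $C_f(x)=-\int_x^\infty f$ for $x\ge0$. With $*$ denoting convolution, put

$$\alpha_1=\sigma^2\int K^2,\qquad \beta_\psi=\sum_k d_k^2\int C_K^2,\qquad W=K*K-2K,\qquad U=(xW)'.$$

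The function $W$ is Lipschitz. The function $U$ is even and piecewise Lipschitz; at $\pm1$, where it may jump, we give it any common value. We show in Section 4 that

$$d_M(h)=(\alpha_1n^{-1}h^{-1}+\beta_\psi h)\{1+O(n^{-\rho})\}\quad\text{uniformly on }H_n,\tag{3.1}$$

$$h_M=(\alpha_1/\beta_\psi)^{1/2}n^{-1/2}\{1+o(1)\}.\tag{3.2}$$

**Theorem 1.** *Under (A.1)–(A.4), as $n\to\infty$,*

$$\hat h_{\mathrm{CV}}/h_M\to1\quad\text{almost surely},\tag{3.3}$$

$$n^{1/4}(\hat h_{\mathrm{CV}}/h_M-1)\Rightarrow N(0,\mathrm{VAR}_\psi),\tag{3.4}$$

$$n^{1/2}\{d_M(\hat h_{\mathrm{CV}})/d_M(h_M)-1\}\Rightarrow\tfrac12\mathrm{VAR}_\psi\,\chi_1^2,\tag{3.5}$$

*where*

$$\mathrm{VAR}_\psi=\Big[\frac{\sigma^2}{\sum_kd_k^2}\Big]^{1/2}\;
\frac{\frac12\int C_K^2\int U^2+\int K^2\int x^2W^2}{\big(\int C_K^2\int K^2\big)^{3/2}}.$$

**Remark 3.1.** Wu and Chu express the variance through $G=-xK'$. We have $K-G=(xK)'$ and $x(K*K)=2K*(xK)$. Also $C_K*f'=K*f-f$ for compactly supported Lipschitz $f$. These identities give

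$$U=2\{K*(K-G)-(K-G)\},\qquad C_{G-K}=-xK,$$

$$-xW=C_{G-2K}*K+C_K*G-C_{G-K}.$$

Thus our formula is theirs, except that they print $+C_{G-K}$ in the last expression. That sign replaces $\int x^2W^2$ by $\int x^2(K*K)^2$. The difference between these integrals is $4\int x^2K(K-K*K)$, which equals $93/3200$ for $K(x)=\frac34(1-x^2)_+$. By continuity in $L^2[-1,1]$, it is also nonzero for smooth kernels close to this one. The correction is therefore necessary.

## 4. Proofs

We first fix notation. Throughout, $n$ is large, and all bounds are uniform in the bandwidth and the indices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. We measure the bandwidth by $b=nh$, so that $h+1/b=O(n^{-\rho})$. Put

$$b_0=(\alpha_1n/\beta_\psi)^{1/2},\qquad N=(\alpha_1\beta_\psi n)^{1/2},\qquad b=b_0e^u,\qquad z=N^{1/2}u,$$

$$F(b)=\alpha_1n/b+\beta_\psi b=2N\cosh u.$$

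Let $\tau=n^{-\rho/5}$, and note that $n^{-1/4}\le\tau^{5/2}$. The *window* is the set of $b$ with $|u|\le\tau$. For any quantity depending on $b$, the symbol $\Delta$ denotes its value at a point $b$ of the window minus its value at $b_0$.

We use three standard facts.

**(T.1)** Let $Q(M,v)=\epsilon^TM\epsilon-\sigma^2\operatorname{tr}M+v^T\epsilon$, for a nonrandom matrix $M$ and vector $v$. By Theorem 2 of Whittle (1960), for each $p\ge2$,

$$E|Q(M,v)|^p\le C_p(\|M\|+\|v\|)^p,$$

where $C_p$ depends only on $p$ and the error law.

**(T.2)** Suppose $f$ has compact support and, on $[y,\infty)$, is continuous with a piecewise Lipschitz derivative. The midpoint rule gives

$$b^{-1}\sum_{s\ge0}f\{y+(s+\tfrac12)/b\}=\int_y^\infty f+O(b^{-2}).$$

**(T.3)** Suppose $f$ is compactly supported and piecewise Lipschitz. Then $\Delta f_b(l)=O(\tau/b_0)$ for integers $l$, unless a jump of $f$ lies between $l/b$ and $l/b_0$. There are $O(\tau b_0)$ such exceptions, and for them $\Delta f_b(l)=O(1/b_0)$.

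We next write both estimators in matrix form. Take $\theta=0$ for $\hat m(x_j)$ and $\theta=1$ for $\hat m_j(x_j)$. By (T.2), the kernel weights are

$$a_l=\{K(l/b)-\theta K(0)\mathbf 1(l=0)\}/\Lambda,\qquad \Lambda=b-\theta K(0)+O(1/b),$$

where $\Lambda$ is chosen so that $\sum_la_l=1$. The vector of fitted values is $SY$, where for $j\le n/2$

$$S_{jl}=a_{l-j}+a_{l+j}\mathbf 1(l\ge1)-p_jL_{\gamma b}(-l),\qquad p_j=2\lambda\sum_{i\ge1}x_ia_{i+j}\in[0,2].$$

The remaining rows are mirror images of these. Call row $j$ *interior* if $b\le j\le n-b$; then $S_{jl}=a_{l-j}$. In every row, $S_{jl}=O(1/b)$, and $S_{jl}=0$ for $|j-l|>2b$. Hence the absolute row and column sums of $S$, and so its operator norm, are bounded.

On the window, $\Delta a_l=O(\tau/b_0)$ and $\Delta p_j=O(\tau)$. By (T.3) applied to $L$, we have $\Delta S_{jl}=O(\tau/b_0)$ outside $O(\tau b_0)$ columns, and $\Delta S_{jl}=O(1/b_0)$ in those columns. Let $J$ be the set of indices within $4b_0$ of $0$ or $n$. Counting nonzero entries gives

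$$\sum_{j\in J\text{ or }l\in J}\{(\Delta S_{jl})^2+|\Delta(S_{jl}^2)|\}+\sum_{j\in J}|\Delta S_{jj}|=O(\tau).\tag{4.1}$$

Finally, let $\mu=Sm-m$ be the bias vector, and let $V(b)=n\mathrm{CV}(h)-\|\epsilon\|^2$. Minimizing $\mathrm{CV}$ is the same as minimizing $V$.

**Proof of (3.1).** We treat the MASE and the mean of the score together. The quantity

$$\Phi=\|\mu\|^2+\sigma^2\|S\|^2-2\theta\sigma^2\operatorname{tr}S$$

equals $nd_M$ when $\theta=0$ and $EV$ when $\theta=1$. We claim that in both cases

$$\Phi=F\{1+O(n^{-\rho})\},\qquad \Delta\Phi=z^2+O\{\tau(1+z^2)\}.\tag{4.2}$$

Let $\nu_j=\sum_la_l\psi(x_{j+l})-\psi(x_j)$, with $\psi$ defined on the whole line by its formula. This vector is bounded and is supported within $b$ of the points $nt_k$.

In an interior row, symmetry of the weights and (A.1) give $\mu_j-\nu_j=O(h^2)$. Any other row involves only values of $m$ within $O(h)$ of $m(x_j)$. Its sum is $1+O(1/b)$ because $\int L=0$, so there $\mu_j=O(h+1/b)$ and $\nu_j=0$. Consequently,

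$$\|\mu-\nu\|^2=O(bh^2+1/b),\qquad \|\mu\|^2=\|\nu\|^2+O(bh^2+1/b).\tag{4.3}$$

On either side of the $k$th jump, the successive values of $|\nu_j|$ are $|d_k|\sum_{l>s}a_l$, for $s=0,1,\ldots$. By (T.2),

$$\Lambda\sum_{l>s}a_l=-b\,C_K\{(s+\tfrac12)/b\}+O(1/b),$$

and both the left side and the main term vanish for $s\ge b$. Applying (T.2) to $C_K^2$ and to $K^2$ gives

$$\Lambda^2\|\nu\|^2=\beta_\psi b^3+O(b),\qquad
\Lambda^2\sum_la_l^2=b\int K^2-\theta K(0)^2+O(1/b).$$

Since $(b/\Lambda)^2=1+2\theta K(0)/b+O(b^{-2})$, there are constants $\kappa_1,\kappa_2$ such that

$$\Phi=F+\theta(\kappa_1+\kappa_2n/b^2)+\sigma^2B+O\{F(b^{-2}+h^2)\},\tag{4.4}$$

where

$$B=\sum_la_l^2+\sum_{j=0}^n\Big(\sum_lS_{jl}^2-\sum_la_l^2-2\theta S_{jj}\Big).$$

Interior rows contribute zero to the sum over $j$. Hence $B=O(1)$, and $\Delta B=O(\tau)$ by (4.1).

The first part of (4.2), which contains (3.1), follows because $1=O(Fh)$ and $n/b^2=O(F/b)$. On the window, the last term of (4.4) is $O(n^{-1/2})$, while $\Delta(n/b^2)=O(\tau)$ and $\Delta F=z^2\{1+O(\tau^2)\}$. This gives the second part. ∎

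**Proof of Theorem 1 and (3.2).** From now on $S$ is the matrix with $\theta=1$. Expanding $V=\|\mu+(S-I)\epsilon\|^2-\|\epsilon\|^2$ gives

$$V-EV=Q(M,v),\qquad M=S^TS-S-S^T,\qquad v=2(S-I)^T\mu.$$

Define a matrix $A$, a vector $w$, and a random variable $\xi_n$, none depending on $b$, by

$$A_{ij}=U_{b_0}(i-j)\mathbf 1(i\ne j),\qquad
w_i=2\sum_kd_k\frac{i-nt_k}{b_0}W\Big(\frac{i-nt_k}{b_0}\Big),\qquad
\xi_n=\frac{Q(A,w)}{2N^{1/2}}.$$

*Step 1: the coefficients.* We show that

$$\|M\|+\|v\|=O(F^{1/2}),\qquad \|\Delta M+uA\|+\|\Delta v+uw\|=O\{\tau^{1/2}(1+|z|)\}.\tag{4.5}$$

The first bound holds because $S$ has bounded operator norm, $\|S\|^2=O(n/b)$, and $\|\mu\|^2=O(b)$.

For the second, let $c_l=\sum_sa_sa_{l-s}-2a_l$. We have $a_0=0$, and $a_l=K_b(l)+O(b^{-2})$ for $l\ne0$. A Riemann sum therefore gives $c_l=W_b(l)+O(b^{-2})$ for $l\ne0$. Both $c_l$ and $W_b(l)$ vanish for $|l|>2b$. Moreover, on the window $M_{ij}=c_{i-j}$ unless both $i$ and $j$ lie in $J$.

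Let $P_{ij}=W_b(i-j)\mathbf 1(i\ne j)$. The entries of $\Delta M-\Delta P$ fall into three groups.

- Outside $J\times J$ and off the diagonal, there are $O(nb_0)$ nonzero entries, each $O(b_0^{-2})$. Their norm is $O(n^{-1/4})$.
- Outside $J\times J$ and on the diagonal, each entry is $\Delta\sum_la_l^2=O(\tau/b_0)$. Their norm is $O(\tau)$.
- On $J\times J$, the norm of $\Delta P$ is $O(\tau)$ by (T.3). The norm of $\Delta M$ is $O(\tau^{1/2})$ by (4.1) and the identity $\Delta(S^TS)=(\Delta S)^TS(b)+S(b_0)^T\Delta S$.

Thus $\|\Delta M-\Delta P\|=O(\tau^{1/2})$. Since $\partial W_b(l)/\partial u=-U_b(l)$, the off-diagonal entries of $\Delta P+uA$ are

$$-\int_0^u\{U_{b_0e^s}(i-j)-U_{b_0}(i-j)\}\,ds.$$

By (T.3), $\sum_l\{\Delta U_b(l)\}^2=O(\tau/b_0)$. Hence

$$\|\Delta P+uA\|=O\{|u|(n\tau/b_0)^{1/2}\}=O(\tau^{1/2}|z|).$$

We turn to $v$. By (4.3), replacing $\mu$ by $\nu$ changes $v$ by $O(n^{-1/4})$ in norm on the window. Since $\nu$ is supported on interior rows and $\sum_lc_l=-1$,

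$$\{(S-I)^T\nu\}_i=\sum_{l\ne0}c_l\{\psi(x_{i-l})-\psi(x_i)\}=\sum_kd_kC_W\Big(\frac{i-nt_k}{b}\Big)+O(1/b).$$

Only $O(b_0)$ indices $i$ contribute, so this error also has norm $O(n^{-1/4})$. Now $\partial C_W(y/b)/\partial u=-(y/b)W(y/b)$, and $xW(x)$ is Lipschitz with compact support. Therefore

$$\|\Delta v+uw\|=O(n^{-1/4}+|u|\tau b_0^{1/2})=O(n^{-1/4}+\tau|z|).$$

This proves (4.5).

*Step 2: the union bound.* Let $(\bar M,\bar v)$ range over the pairs $(M,v)$ for $b\in nH_n$ and the pairs $(\Delta M+uA,\Delta v+uw)$ for $b$ in the window. Between consecutive multiples of $1/\gamma$, their entries are Lipschitz in $b$, with constants bounded by a power of $n$. So we can select $n^{O(1)}$ of these pairs such that every pair lies within $n^{-2}$ of a selected one.

By (T.1) and Markov's inequality, each selected pair satisfies

$$|Q(\bar M,\bar v)|\le\tau^{-1/4}(\|\bar M\|+\|\bar v\|)$$

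except with probability $C_p\tau^{p/4}$. Take $p$ large. By the Borel–Cantelli lemma, almost surely all these inequalities hold for large $n$. The same argument for the pair $(I,0)$ gives $\|\epsilon\|^2=O(n)$ almost surely, so moving a pair by $n^{-2}$ changes $Q$ by $O(n^{-1})$. Thus the inequality holds for all the pairs, up to an added $O(n^{-1})$.

Combine this with (4.2), (4.5), and the linearity of $Q$. Almost surely, uniformly on $nH_n$ and on the window respectively,

$$V=F\{1+O(n^{-\rho}+\tau^{-1/4}F^{-1/2})\}=F\{1+o(\tau^2)\},\tag{4.6}$$

$$\Delta V=z^2-2z\xi_n+o(1+z^2).\tag{4.7}$$

In (4.6) we used $n^{-\rho}=\tau^5$ and $F^{-1/2}=O(n^{-1/4})=O(\tau^{5/2})$.

*Step 3: the limit of $\xi_n$.* The matrix $A$ is symmetric with zero diagonal, so

$$\operatorname{Var}\xi_n=\frac{2\sigma^4\|A\|^2+\sigma^2\|w\|^2}{4N}
\to\frac{\sigma^2\int U^2}{2\int K^2}+\frac{\sigma^2\int x^2W^2}{\int C_K^2}
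=(\alpha_1\beta_\psi)^{1/2}\mathrm{VAR}_\psi.$$

Here we used the Riemann sums $\|A\|^2\sim(n/b_0)\int U^2$ and $\|w\|^2\sim4b_0\sum_kd_k^2\int x^2W^2$.

Partition $\{0,\ldots,n\}$ into cells as follows. Each of the $O(n^{1/2})$ indices within $2b_0$ of some $nt_k$ is a cell by itself. The other indices, at which $w_i=0$, are cut into $O(n^{1/4})$ intervals of length at most $n^{3/4}$.

Delete from $\xi_n$ all terms $A_{ij}\epsilon_i\epsilon_j$ with $i$ and $j$ in different cells. Since $A$ has band width $O(n^{1/2})$, this affects $O(n^{3/4})$ rows. Each row of $A/N^{1/2}$ has squared norm $O(n^{-1})$, so the deleted part has variance $O(n^{-1/4})$.

What remains is a sum of independent centered variables, one for each cell. By (T.1), the fourth moment is $O(n^{-1})$ for a single index and $O(n^{-1/2})$ for an interval. The fourth moments therefore sum to $O(n^{-1/4})$, and Lyapunov's theorem gives

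$$(\alpha_1\beta_\psi)^{-1/4}\xi_n\Rightarrow N(0,\mathrm{VAR}_\psi).\tag{4.8}$$

*Step 4: the minimizers.* By (4.2) and (4.6), both $nd_M$ and $V$ equal $2N\cosh u\,\{1+o(\tau^2)\}$, almost surely and uniformly. Outside the window, $\cosh u\ge1+\tau^2/2$. There each criterion eventually exceeds its value at $b_0$ by at least $N\tau^2/2$, which tends to infinity. So, almost surely, both minimizers lie in the window for all large $n$. This proves (3.2) and (3.3).

Let $z_M$ and $\hat z$ be the values of $z$ at $h_M$ and $\hat h_{\mathrm{CV}}$. Comparing $z_M$ with $0$ in (4.2) gives $z_M\to0$. By (4.8), the point $z=\xi_n$ lies in the window with probability tending to one. Comparing $\hat z$ with it in (4.7) gives

$$(\hat z-\xi_n)^2\le o_p(1)(1+\hat z^2+\xi_n^2).$$

Since $\xi_n=O_p(1)$, it follows that $\hat z=\xi_n+o_p(1)$. Hence

$$n^{1/4}\Big(\frac{\hat h_{\mathrm{CV}}}{h_M}-1\Big)=n^{1/4}\big\{e^{(\hat z-z_M)/N^{1/2}}-1\big\}=(\alpha_1\beta_\psi)^{-1/4}\xi_n+o_p(1).$$

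Using (4.2) once more,

$$n^{1/2}\Big\{\frac{d_M(\hat h_{\mathrm{CV}})}{d_M(h_M)}-1\Big\}
=\frac{n^{1/2}\{\hat z^2+o_p(1)\}}{2N\{1+o(1)\}}
=\tfrac12(\alpha_1\beta_\psi)^{-1/2}\xi_n^2+o_p(1).$$

Now (3.4) and (3.5) follow from (4.8). ∎
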